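# THE EXACT PRIVACY COST OF TOP-k RANKING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gumbel peeling is a standard method for private top-$k$ selection, but existing lower bounds match it only up to constant factors and for one $k$ at a time. This paper finds the exact asymptotic cost over all mechanisms and all ranks at once. Suppose that the $t$-th reported query, out of $m$ queries of sensitivity $\Delta$, must lie within $\alpha_t$ of the true $t$-th smallest for every $t\le k$. Under two growth conditions, the best success probability under $\mu$-Gaussian differential privacy (GDP) jumps from $o(1)$ to $1-o(1)$ at

$$\mu^2=\Delta^2\max_{1\le k_1<\dots<k_J\le k}\ \sum_{j=1}^J\frac{k_j\log^2(k_{j+1}/k_j)}{\alpha_{k_j}^2},\qquad k_{J+1}=m.$$

The same threshold holds under $(\varepsilon,\delta)$-DP with $\mu^2=\varepsilon^2/(2\log(1/\delta))$. Gumbel peeling attains it when the noise scales are chosen from the data. In particular, the optimal top-$k$ error is $(1+o(1))\Delta\sqrt k\log(m/k)/\mu$, and one ranking can reach the optimum for all long prefixes exactly when $k=m^{o(1)}$. When values are also released under GDP, the costs of indices and values add, so sharing noise between them saves nothing to first order.

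## 1 INTRODUCTION

Many analyses of sensitive data end with a ranked list, such as the most frequent search terms or the most significant genetic markers. Differential privacy (DP) forces errors into this list. The basic question is how small they can be.

The manuscript *Private top-k selection under Gumbel differential privacy guarantees* (Anonymous, n.d.) approaches this question through the choice of noise. It releases each index and its value from one Gumbel perturbation, analyzes the composition for consistent queries, and compares variances with Laplace and Gaussian peeling. Such comparisons leave three questions open. Could an unrelated mechanism do better by a constant factor? Can indices and values share a privacy budget? Must the ranks divide the budget when the head of a list needs more accuracy than its tail?

We answer all three asymptotically, without assuming consistency. The last answer comes from the fact that a database cannot be hardest at every rank. A rank is hard when a much larger crowd of queries lies just beyond its tolerance. That crowd then supplies good answers for later ranks, which can be hard only if a still larger crowd follows. The logarithms of these growth factors sum to at most $\log m$.

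### 1.1 Related Works

Gumbel noise implements the exponential mechanism of McSherry & Talwar (2007). Durfee & Rogers (2019) and Cesar & Rogers (2021) sharpened its composition. Other top-$k$ algorithms appear in Qiao et al. (2021), Gillenwater et al. (2022) and Cohen et al. (2023). Ding et al. (2019) showed that noisy gaps can be released at no extra cost in the usual pure-DP analysis.

The closest lower bounds are those of Bafna & Ullman (2017) and Steinke & Ullman (2017). The latter establish the order $\sqrt k\log(m/k)$ for a single $k$, and note that group privacy supplies a dependence on $\delta$. To our knowledge, neither the leading constant nor the attainable profiles under GDP or approximate DP were known.

Several ingredients are borrowed. Our lower bound is a tracing attack in the style of those two papers. Chaudhuri et al. (2014) used private order statistics to adapt selection to the number of competitors. Steinke & Ullman (2016) repaired a few large errors with the sparse vector technique. Lemma 1 is a variant of the privacy central limit theorem of Dong et al. (2022).

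### 1.2 Contributions

- One explicit quantity decides which tolerance profiles are attainable. A polynomial-time Gumbel algorithm succeeds below the threshold (Theorem 1), and every mechanism fails above it (Theorem 2).
- The exact trade-off between selection error and value error is determined (Theorem 3).
- The leading constant for top-$k$ selection follows (Corollary 1), as does the exact price of serving all prefixes with one list (Corollary 2).

**Notations:** Write $L=\log m$ and $\lambda=\log(m/k)$. The sorted query values are $x_1\le\dots\le x_m$, and $\Phi$ is the standard normal distribution function. Limits are taken as $m\to\infty$. The algorithms and proofs rescale to $\Delta=1$.

**Mathematical details:** The appendices contain the proofs.

## 2 THE PRIVACY COST OF A TOLERANCE PROFILE

Neighboring databases differ in one row. Each query $h_1,\dots,h_m$ changes by at most $\Delta$ between neighbors, and hence so does each $x_t$.

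**Definition 1 (DP and GDP).** A mechanism is $(\varepsilon,\delta)$-DP if its output laws on neighbors satisfy $P(E)\le e^\varepsilon Q(E)+\delta$ for all events $E$. It is $\mu$-GDP if they satisfy $P(E)\le\Phi(\Phi^{-1}(Q(E))+\mu)$.

We use three facts from Dong et al. (2022). Squared GDP parameters add under composition. Groups of size $T$ have parameter $T\mu$. Finally, $\mu$-GDP is equivalent to $(\varepsilon,\delta_\mu(\varepsilon))$-DP for all $\varepsilon\ge0$, where

$$\delta_\mu(\varepsilon)=\mathbb E\big(e^{\mu Z-\mu^2/2}-e^\varepsilon\big)_+,\qquad Z\sim\mathcal N(0,1).$$

Throughout, *private* refers to either of two targets:

- **(G)** $\mu$-GDP, with $\mu>0$ fixed.
- **(A)** $(\varepsilon,\delta)$-DP, with $\varepsilon>0$ fixed and $\delta\to0$. Here we set $\mu=\varepsilon/\sqrt{2\log(1/\delta)}$.

**Definition 2 (Profile and cost).** A profile is a sequence $0<\alpha_1\le\dots\le\alpha_k$. A list of distinct indices $i_1,\dots,i_k$ is *$\alpha$-accurate* if $h_{i_t}\le x_t+\alpha_t$ for every $t\le k$. The cost of the profile is

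$$V(\alpha)=\Delta^2\max_{J\ge1}\ \max_{1\le k_1<\dots<k_J\le k}\ \sum_{j=1}^J\frac{k_j\log^2(k_{j+1}/k_j)}{\alpha_{k_j}^2},\qquad k_{J+1}=m.$$

A chain with one element gives

$$\alpha_t\ge\Delta\lambda\sqrt{t/V(\alpha)}.\tag{1}$$

The theorems assume

$$\lambda\ge L^{0.9},\qquad \frac{\mu^2\alpha_1}{\Delta L}\to\infty.\tag{2}$$

The first condition allows $k$ as large as $m\exp(-(\log m)^{0.9})$. The second makes each individual draw a negligible part of the budget.

A *Gumbel draw at rate $\gamma$* adds independent minimum-type Gumbel noise of scale $1/\gamma$ to the available queries and reports the minimizing index. It selects $i$ with probability proportional to $e^{-\gamma h_i}$. Two lemmas connect these rates to the cost.

**Lemma 1.** *Let $\Delta=1$ and $0<\mu_0<\mu$. There is $\tau>0$ such that, for any fixed rates with $\max_t\gamma_t\le\tau$ and $\sum_t\gamma_t^2\le\mu_0^2$, Gumbel draws on adaptively chosen sets of queries are jointly $\mu$-GDP.*

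**Lemma 2.** *Let $\Delta=1$ and $\beta_1\ge\dots\ge\beta_k\ge\beta_{k+1}=0$. Suppose that*

$$\sum_{s=t}^k\alpha_s(\beta_s-\beta_{s+1})\le\log(m/t)\quad\text{for every }t\le k.$$

*Then $\sum_t\beta_t^2\le(1+4L/\lambda^2)V(\alpha)$.*

## 3 PRIVATE TOP-k RANKING UNDER GUMBEL MECHANISM

### 3.1 The Peeling Algorithm with Calibrated Rates

Set

$$\eta=L^{-0.04},\quad M=L^6,\quad a_t=\frac{\alpha_t}{1+2\eta},\quad w_t=\frac{\sqrt t\,L^{0.8}}{\mu},\quad b_t=(1+\eta)a_t+w_t.$$

Choose a geometric grid $\mathcal G\subseteq\{1,\dots,k\}$ of size $O(ML)$ such that, for every $t\le k$, the first grid point $t^+\ge t$ satisfies $t^+\le t+\lfloor t/M\rfloor$.

The first algorithm spends a vanishing share of the budget to locate the crowds.

**Algorithm 1: Rate calibration**

1. For $s\in\mathcal G$, release $\tilde x_s=x_s+\mathcal N(0,w_s^2L^{-0.2})$.
2. For $0\le j\le\log_2m$, release $u_j=x_{2^j}+\mathcal N(0,w_1^2L^{-0.2})$.
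3. Put $z_t=\max\{\tilde x_s:s\in\mathcal G,\ s\le t^+\}$ and
$$F_t(\beta)=\log\Big(t+\sum_j2^je^{-\beta(u_j-z_t)_+}\Big).$$
4. Put $\beta_{k+1}=0$. For $t=k,\dots,1$, let $\beta_t$ minimize $F_t(\beta)+a_t\beta$ over $\beta\ge\beta_{t+1}$.
5. Return $\gamma_t=(1+\eta)\beta_t+L^{0.2}/w_t$.

The second algorithm peels at these rates and repairs rare mistakes with AboveThreshold (Dwork & Roth, 2014, Theorems 3.23–3.24). A run of AboveThreshold with parameter $\varepsilon'$ compares successive queries with zero and stops at its first alarm. For at most $T$ queries of sensitivity 2, it is $\varepsilon'$-DP. With probability at least $1-p$, all comparisons are correct up to $16\log(2T/p)/\varepsilon'$.

**Algorithm 2: Calibrated Gumbel peeling**

1. Obtain the rates from Algorithm 1.
2. Process the ranks in blocks $T\le t<2T$, for $T=1,2,4,\dots$. Begin each block with a new run of AboveThreshold at $\varepsilon_T=32\log(2TL)/w_T$.
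3. At rank $t$, propose an unused index $i$ by a Gumbel draw at rate $\gamma_t$. Submit the query $h_i-x_t-b_t-w_t$.
4. If there is no alarm, set $i_t=i$. Otherwise, choose $i_t$ among the unused indices by a Gumbel draw at rate $3L/w_T$, and restart AboveThreshold.
5. As soon as a block has more than $T/L^2$ alarms, stop using the data and complete the list in index order.

**Theorem 1.** *Assume (2) and $V(\alpha)\le(1-\xi)\mu^2$ for a fixed $\xi>0$. For large $m$, Algorithm 2 is private. Its output is $\alpha$-accurate with probability $1-o(1)$, uniformly over query families and databases.*

### 3.2 Optimality among All Mechanisms

Counting queries already give the converse. Rows lie in $\{0,1\}^m$, and $h_i$ is $\Delta$ times the $i$-th column sum.

**Theorem 2.** *Assume (2) and $V(\alpha)\ge(1+\xi)\mu^2$ for a fixed $\xi>0$. For counting queries on sufficiently many rows, every private mechanism has a database on which it is $\alpha$-accurate with probability $o(1)$.*

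Now let a mechanism also report values $y_1,\dots,y_k$. For a constant tolerance $\alpha$, call its output *$(\alpha,\sigma)$-accurate* if the list is $\alpha$-accurate and $k^{-1}\sum_t(y_t-h_{i_t})^2\le\sigma^2$.

**Theorem 3.** *Assume target (G), condition (2) and $k\to\infty$. Fix $\xi>0$ and put*

$$W=k\Delta^2\Big(\frac{\log^2(m/k)}{\alpha^2}+\frac1{\sigma^2}\Big).$$

*If $W\le(1-\xi)\mu^2$, Gumbel selection followed by fresh Gaussian noise is private and $(\alpha,\sigma)$-accurate with probability $1-o(1)$. If $W\ge(1+\xi)\mu^2$, every private mechanism has worst-case success probability $o(1)$ for counting queries on sufficiently many rows.*

### 3.3 Privacy-Utility Performance Comparison

Define $\alpha_t^*=\Delta\sqrt t\log(m/t)/\mu$.

**Corollary 1.** *Suppose that (2) holds for the constant profile $\alpha_k^*$. Then the threshold for a constant tolerance is $(1+o(1))\alpha_k^*$. Under target (A), this equals*

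$$(1+o(1))\,\frac{\Delta\sqrt{2k\log(1/\delta)}\,\log(m/k)}{\varepsilon}.$$

For example, the last formula applies when $\log(1/\delta)\ll k\le m^{1-c}$ for a fixed $c>0$.

Next, we ask one list to come within a factor $C$ of the separate optimum at every rank beyond a short initial segment.

**Corollary 2.** *Let $\lambda\ge L^{0.9}$, $t_0\le k$, $\mu^2t_0\to\infty$ and $\log t_0=o(L)$. For the profile $\alpha_t=C\alpha^*_{\max(t,t_0)}$, the threshold is $C^2=(1+o(1))\Gamma(\log(L/\lambda))$, where*

$$\Gamma(S)=1+\sup\Big\{\sum_j(1-e^{-s_j})^2:\ s_j\ge0,\ \sum_js_j\le S\Big\}.$$

With $c_*=\max_{s>0}(1-e^{-s})^2/s\approx0.407$, the asymptotic factors are:

| List length $k$ | Optimal factor $C$ |
|---|---|
| $m^{o(1)}$ | $1$ |
| $m^\theta$, with $0<\theta\le1/2$ | $\sqrt{1+\theta^2}$ |
| $m\exp(-(\log m)^{0.9})$ | $\sqrt{(c_*/10)\log\log m}$ |

By comparison, giving each rank its worst-case rate $\log(m/t)/\alpha_t$ and adding the squared rates loses a factor of order $\sqrt{1+\log(k/t_0)}$.

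## 4 CONCLUSION

The cost $V(\alpha)$ is the exact first-order privacy requirement of ranking. Calibrated Gumbel peeling meets it, and fresh Gaussian noise is an optimal way to add values.

The results are asymptotic, and the error terms proved here decay slowly. Condition (2) excludes lists with $k$ comparable to $m$ and profiles whose first few ranks take a substantial share of the budget. We do not determine the constants in those regimes.

## REFERENCES

Anonymous. Private top-k selection under Gumbel differential privacy guarantees. Manuscript under review, n.d.

M. Bafna and J. Ullman. The price of selection in differential privacy. *COLT*, 2017.

M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

M. Cesar and R. Rogers. Bounding, concentrating, and truncating: Unifying privacy loss composition for data analytics. *ALT*, 2021.

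K. Chaudhuri, D. Hsu, and S. Song. The large margin mechanism for differentially private maximization. *NIPS*, 2014.

E. Cohen, X. Lyu, J. Nelson, T. Sarlós, and U. Stemmer. Generalized private selection and testing with high confidence. *ITCS*, 2023.

Z. Ding, Y. Wang, D. Zhang, and D. Kifer. Free gap information from the differentially private sparse vector and noisy max mechanisms. *PVLDB*, 2019.

J. Dong, A. Roth, and W. Su. Gaussian differential privacy. *JRSS B*, 84(1), 2022.

D. Durfee and R. Rogers. Practical differentially private top-k selection with pay-what-you-get composition. *NeurIPS*, 2019.

C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.

J. Gillenwater, M. Joseph, A. Muñoz Medina, and M. Ribero. A joint exponential mechanism for differentially private top-k. *ICML*, 2022.

X. Lyu. Composition theorems for interactive differential privacy. *NeurIPS*, 2022.

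F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

G. Qiao, W. Su, and L. Zhang. Oneshot differentially private top-k selection. *ICML*, 2021.

T. Steinke and J. Ullman. Between pure and approximate differential privacy. *Journal of Privacy and Confidentiality*, 7(2), 2016.

T. Steinke and J. Ullman. Tight lower bounds for differentially private selection. *FOCS*, 2017.

W. Stout. *Almost Sure Convergence*. Academic Press, 1974.

S. Vadhan and W. Zhang. Concurrent composition theorems for differential privacy. *STOC*, 2023.

## A PROOF OF LEMMA 1

Let $P,Q$ be the transcript laws on two neighbors. Let $\Lambda_t$ be the conditional likelihood ratio of step $t$, and put $X_t=\prod_{s\le t}\Lambda_s$. Given the past, $\mathbb E_Q\Lambda_t=1$ and $\log\Lambda_t$ lies in an interval of length $2\gamma_t$. Hence

$$|\Lambda_t-1|=O(\gamma_t),\qquad \operatorname{Var}_Q\Lambda_t\le(e^{2\gamma_t}-1)^2/4=\gamma_t^2+O(\gamma_t^3).$$

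We must show that $\delta(\varepsilon):=\mathbb E_Q(X_k-e^\varepsilon)_+\le\delta_\mu(\varepsilon)$ for all $\varepsilon\ge0$.

**Large $\varepsilon$.** Hoeffding's lemma and $\mathbb E_P\Lambda_t^{-1}=1$ give $\mathbb E_P\log\Lambda_t\le\gamma_t^2/2$ conditionally on the past. For $\varepsilon\ge\mu_0^2/2$, the Azuma–Hoeffding inequality yields

$$\delta(\varepsilon)\le P(\log X_k>\varepsilon)\le\exp\big(-(\varepsilon-\mu_0^2/2)^2/(2\mu_0^2)\big).$$

Also, $\delta_\mu(\varepsilon)\ge\Pr(\mu Z-\mu^2/2\ge\varepsilon+1)$, whose logarithm is asymptotic to $-\varepsilon^2/(2\mu^2)$. The claim follows for $\varepsilon\ge\varepsilon_0(\mu_0,\mu)$.

**Bounded $\varepsilon$.** Fix $\mu_1\in(\mu_0,\mu)$. Take independent lognormal variables $G_0,\dots,G_k$ of mean one. Their log-variances are $\gamma_t^2$ for $t\ge1$ and $\mu_1^2-\sum_t\gamma_t^2$ for $t=0$. Define

$$U_t(x)=\mathbb E\Big(xG_0\prod_{s>t}G_s-e^\varepsilon\Big)_+.$$

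The product has log-variance $v^2\in[\mu_1^2-\mu_0^2,\mu_1^2]$, and $U_t'(x)=\Phi((\log x-\varepsilon)/v+v/2)$. Thus $0\le U_t''(x)\le C/x$ and $|U_t'''(x)|\le C/x^2$, with $C$ depending only on $\mu_0,\mu_1$. Taylor's theorem gives

$$\mathbb E_QU_t(x\Lambda_t)\le U_t(x)+\tfrac12x^2U_t''(x)\gamma_t^2+O(x\gamma_t^3)\le\mathbb EU_t(xG_t)+O(x\gamma_t^3).$$

Here $\mathbb EU_t(xG_t)=U_{t-1}(x)$. Since $\mathbb E_QX_t=1$, Jensen's inequality and telescoping give

$$\delta(\varepsilon)\le\mathbb E_QU_k(X_k)\le\delta_{\mu_1}(\varepsilon)+O(\tau).$$

The difference $\delta_\mu-\delta_{\mu_1}$ has a positive minimum on $[0,\varepsilon_0]$, so a small $\tau$ suffices. ∎

## B PROOF OF LEMMA 2

The tail sums $R_t=\sum_{s\ge t}\alpha_s(\beta_s-\beta_{s+1})$ range over the polytope

$$R_1\ge\dots\ge R_k\ge0,\qquad R_t\le\log(m/t).$$

The function $\|\beta\|_2^2$ is convex in $R$, so it is maximized at a vertex. At a vertex, every maximal run of equal positive coordinates meets its upper bound at its last index. Otherwise, the whole run could move in either direction.

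Let these last indices be $k_1<\dots<k_J$, and put $k_{J+1}=m$ and $\ell_j=\log(k_{j+1}/k_j)$. Then $\beta_t=\sum_{j:k_j\ge t}\ell_j/\alpha_{k_j}$, so

$$\|\beta\|_2^2=\sum_j\frac{k_j\ell_j^2}{\alpha_{k_j}^2}+2\sum_{i<j}\frac{k_i\ell_i\ell_j}{\alpha_{k_i}\alpha_{k_j}}.$$

The first sum is at most $V$. Moreover,

$$\sum_{i<j}\ell_i\sqrt{k_i}\le\int_0^{\log k_j}e^{u/2}\,du\le2\sqrt{k_j}.$$

By (1), the cross terms total at most $(4V/\lambda^2)\sum_j\ell_j\le4VL/\lambda^2$. ∎

## C PROOF OF THEOREM 1

Take $m$ large. By (1), $\alpha_t\ge L^{0.1}w_t$, so $\eta^2a_t/w_t\to\infty$ uniformly in $t$.

### C.1 Privacy

Whatever the Gaussian noise, $z_t$ is nondecreasing. Therefore $F_t\le F_{t+1}$ and $\log t\le F_t\le\log(3m)$ on $[0,\infty)$. The definition of $\beta_t$ gives

$$F_t(\beta_t)+a_t(\beta_t-\beta_{t+1})\le F_t(\beta_{t+1}).$$

Telescoping yields

$$\sum_{s=t}^ka_s(\beta_s-\beta_{s+1})\le\log(3m/t)\le(1+2/\lambda)\log(m/t).$$

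Apply Lemma 2 to $\beta/((1+2\eta)(1+2/\lambda))$. Since $\sum_t(L^{0.2}/w_t)^2=O(\mu^2L^{-0.2})$, we obtain the deterministic bound

$$\sum_t\gamma_t^2\le(1-\xi+o(1))\mu^2.\tag{3}$$

Also, $\beta_1\le\log(3m)/a_1$, so $\max_t\gamma_t\to0$ by (2).

The other components are negligible. Algorithm 1 has squared GDP parameter $O(\mu^2L^{-0.4})$. Block $T$ uses at most $1+T/L^2$ runs of AboveThreshold and at most $T/L^2$ redraws, each redraw being $(6L/w_T)$-DP. Their squared pure-DP parameters sum to

$$\sum_T\Big[(1+T/L^2)\varepsilon_T^2+(T/L^2)(6L/w_T)^2\Big]=O(\mu^2L^{-0.6}).$$

Given the rates, these components and the proposals are interleaved interactive mechanisms with finitely many possible messages. GDP parameters and Rényi divergence bounds compose under interleaving as they do sequentially (Vadhan & Zhang, 2023; Lyu, 2022).

For target (G), Lemma 1 and (3) make the proposals $\sqrt{1-\xi/2}\,\mu$-GDP. Comparing trade-off curves at their fixed points shows that $\varepsilon'$-DP implies GDP with parameter $-2\Phi^{-1}(1/(1+e^{\varepsilon'}))=O(\varepsilon')$. The total is therefore $\mu$-GDP.

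For target (A), use $\rho$-zCDP, which bounds the Rényi divergence of each order $q>1$ by $q\rho$. A Gumbel draw at rate $\gamma$ is $\gamma^2/2$-zCDP (Cesar & Rogers, 2021), and $\varepsilon'$-DP implies $\varepsilon'^2/2$-zCDP (Bun & Steinke, 2016). The total is $\rho\le(1-\xi+o(1))\mu^2/2$. By Bun & Steinke (2016), this implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP. The first parameter is eventually below $\varepsilon$.

### C.2 Bad proposals are rare

With probability $1-o(1)$, all calibration errors satisfy $|\tilde x_s-x_s|\le w_s$ and $|u_j-x_{2^j}|\le w_1$. Condition on such an outcome. Then $|z_t-x_{t^+}|\le2w_t$.

Call a query *bad at rank $t$* if its value is at least $x_t+b_t$. Removing the $t-1$ smallest queries maximizes the chance of a bad proposal. After any history, that chance is therefore at most

$$p_t=\frac{\sum_{s:\,x_s\ge x_t+b_t}e^{-\gamma_tx_s}}{\sum_{s\ge t}e^{-\gamma_tx_s}}.$$

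We claim that every block satisfies

$$\sum_{T\le t<2T,\ t\le k}p_t=O(TL^{-5}).\tag{4}$$

Call $t$ *thick* if $x_{t+\lfloor t/M\rfloor}\le x_t+w_t$, and *thin* otherwise.

**Thick ranks.** Drop the subscript $t$ from $a,w,\beta,\gamma,F$, and put

$$H(c)=\sum_se^{-c(x_s-x_{t^+})_+}.$$

For any nonnegative nonincreasing $\phi$, dyadic grouping gives

$$\sum_s\phi(x_s)\le\sum_j2^j\phi(x_{2^j})\le2\sum_s\phi(x_s).$$

Together with $H\ge t$ and the calibration bounds, this implies

$$e^{-3cw}H(c)\le e^{F(c)}\le3e^{3cw}H(c).$$

Optimality of $\beta$ gives $F(\beta)-F(\gamma)\le(\gamma-\beta)a$. Hence $H(\beta)\le3e^{6\gamma w+(\gamma-\beta)a}H(\gamma)$.

Thickness gives $x_{t^+}\le x_t+w$, so bad queries satisfy $x_s-x_{t^+}\ge(1+\eta)a$. Using $\gamma-\beta\ge\eta\gamma/2$, we find

$$\sum_{\rm bad}e^{-\gamma(x_s-x_{t^+})}\le e^{-(\gamma-\beta)(1+\eta)a}H(\beta)\le3e^{-\gamma(\eta^2a/2-6w)}H(\gamma)\le3e^{-2\gamma w}H(\gamma).$$

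Let $S=\sum_{s\ge t}e^{-\gamma(x_s-x_{t^+})}$. Thickness also gives $S\ge(t/M)e^{-\gamma w}$. Thus $H(\gamma)\le t+S\le2Me^{\gamma w}S$, and

$$p_t\le6Me^{-\gamma w}\le6Me^{-L^{0.2}}.$$

**Thin ranks.** Partition the real line into half-open bins of length $w_T$. If $t$ is the first thin rank of the block in a bin, then rank $t+\lfloor t/M\rfloor$ lies beyond that bin. Each bin therefore contains at most $2T/M$ thin ranks of the block.

It follows that only $O(TL/M)$ thin ranks have $x_t\ge x_{2T}-2Lw_T$. Bound their $p_t$ by one. Since $\gamma_tw_T\ge L^{0.2}/2$, the queries of rank $s\ge2T$ contribute at most $1/m$ to each remaining $p_t$.

It remains to count bad queries with $s<2T$. Let $r_t$ be the number of ranks at least $t$ in the bin of $x_t$. The denominator of $p_t$ is at least $r_te^{-\gamma_t(x_t+w_T)}$. A bad query lies $d\ge3$ bins above $x_t$, so it contributes at most

$$r_t^{-1}e^{-(d-2)L^{0.2}/2}.$$

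Within one bin, $\sum_t1/r_t\le1+L$. Summing over $t$, then $d$, then $s<2T$ gives $O(TLe^{-L^{0.2}/2})$. This proves (4).

### C.3 Accuracy

By (4), Markov's inequality and a union bound over the $O(L)$ blocks, no block has more than $T/L^2$ bad proposals, with probability $1-o(1)$.

Apply the AboveThreshold guarantee with $p=1/(TL^2)$ to each run. With probability $1-o(1)$, all comparisons in every block $T$ are correct up to $w_T$. Then only bad proposals cause alarms, so step 5 is never invoked. Every accepted proposal satisfies

$$h_i-x_t\le b_t+2w_t\le(1+2\eta)a_t=\alpha_t.$$

Finally, some unused query always has value at most $x_t$. A redraw therefore exceeds $x_t+w_T$ with probability at most $me^{-3L}=m^{-2}$. A union bound completes the proof. ∎

## D PROOF OF THEOREM 2

Suppose that along a sequence $m\to\infty$, private mechanisms for arbitrarily many rows succeed on every database with probability at least a fixed $p>0$. Multiplying the tolerances by a common factor at least one, we may assume $V=(1+\xi)\mu^2$.

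### D.1 Reduction to score vectors

We first construct a mechanism $\mathcal M$ on $\mathbb Z^m$ with the same accuracy. It will have the same privacy between $h$ and $h+v$ for every $v\in\{\pm1\}^m$.

Write $[r]$ for one copy of a row $r\in\{0,1\}^m$, and let $e_i$ be the unit vectors. The signed histogram

$$U_r=[r]-[0]-\sum_ir_i([e_i]-[0])$$

has size zero and zero column sums. Take independent $N_r$ uniform on $\{1,\dots,R\}$. For $\|h\|_\infty\le R$, define

$$\mathcal D(h)=K\sum_r[r]+\sum_ih_i([e_i]-[0])+\sum_rN_rU_r,$$

where $K=K(R,m)$ makes all multiplicities positive. Its size is fixed, and its column sums are $h_i+2^{m-1}K$. Pad with zero rows if needed, order the rows randomly, and run the given mechanism. Subtract the common offset from any reported values. Call the result $\mathcal M_R(h)$.

For $r=(\mathbf1+v)/2$ and $\bar r=\mathbf1-r$,

$$\mathcal D(h)+[r]-[\bar r]=\mathcal D(h+v)+U_r-U_{\bar r}.$$

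The left side is a neighbor of $\mathcal D(h)$. The right side only shifts $N_r$ and $N_{\bar r}$ by one, so its law is within total variation $2/R$ of that of $\mathcal D(h+v)$. Every DP inequality therefore holds for $\mathcal M_R$ with additional error $2/R$.

Allow reported values in $[-\infty,\infty]$, which makes the output space compact. A diagonal subsequence as $R\to\infty$ converges weakly at every $h$. DP inequalities pass to the limit through continuous test functions. Success events are closed, so their probabilities remain at least $p$. This defines $\mathcal M$.

### D.2 The hard distribution

Take a chain attaining $V$, and write $\ell_j=\log(k_{j+1}/k_j)$. Keep only the terms with $\ell_j\ge L^{0.1}$. By (1), the discarded terms total at most $VL^{1.1}/\lambda^2=o(V)$.

In this appendix and the next, $\eta>0$ is a small constant. For the kept terms, choose disjoint index sets $I_j$ of size $\lfloor\eta k_{j+1}\rfloor$. These sizes grow geometrically. The sets preceding $I_j$ thus have total size at most $2\eta k_j$, and all the sets fit in $\{1,\dots,m\}$. Put

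$$\beta_j=(1-\eta)\ell_j/\alpha_{k_j},\qquad B^2=\sum_{j\text{ kept}}k_j\beta_j^2=(1-\eta)^2(1-o(1))V.$$

Let $T=O(\mu^{-2})$ be a positive integer, chosen below. By (2), $\max_j\beta_j=o(\mu^2)$, so $T\beta_j\to0$ uniformly.

Independently for $i\in I_j$, set $h_i=c_j-g_i$, where

$$\Pr(g_i=r)=(1-e^{-\beta_j})e^{-\beta_jr},\qquad r=0,1,\dots.$$

Choose increasing integers $c_j$ far apart, and give unassigned indices a still larger value. We can ensure that, with probability $1-o(1)$, every index in a later group or in no group has value above $c_j+T$, for every $j$.

Draw $v$ uniformly from $\{\pm1\}^m$, and put $h'=h+Tv$. Consider two joint laws of $(h,v,\text{output})$. Under $P$ the output is $\mathcal M(h')$, and under $Q$ it is $\mathcal M(h)$. They satisfy the privacy bound for groups of size $T$.

The number of $i\in I_j$ with $g_i\ge\alpha_{k_j}+2T$ is binomial, with mean at least $(\eta/2)k_je^{\eta\ell_j}$. By Chebyshev's inequality and a union bound, it is at least $k_j$ for all kept $j$, with probability $1-o(1)$. The $k_j$-th smallest entry of $h'$ is then at most $c_j-\alpha_{k_j}-T$.

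Let $\mathcal E$ be the event that, for every kept $j$:

- the first $k_j$ outputs all have $h'$-value at most $c_j-T$;
- none of them belongs to a later group or to no group.

Accuracy and monotonicity of $\alpha$ give $P(\mathcal E)\ge p-o(1)$. On $\mathcal E$, at least $(1-2\eta)k_j$ of the first $k_j$ outputs lie in $I_j$. This event depends only on $h'$ and the output.

### D.3 The test

Define

$$Z=-\sum_{j\text{ kept}}\beta_j\sum_{t\le k_j:\ i_t\in I_j}v_{i_t}.$$

Under $Q$, the signs are independent of the output. Hoeffding's inequality gives

$$Q(Z\ge zB)\le e^{-z^2/2}\qquad(z\ge0).\tag{5}$$

Under $P$, the signs are independent given $h'$ and the output. If $i\in I_j$ and $h_i'\le c_j-T$, the odds of $v_i=-1$ are exactly $e^{2T\beta_j}$. The conditional mean of $-v_i$ is therefore $\tanh(T\beta_j)$. On $\mathcal E$, the conditional moments of $Z$ satisfy

$$\mathbb EZ\ge(1-3\eta)TB^2,\qquad(1-3\eta)B\le\operatorname{sd}(Z)\le B.\tag{6}$$

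**Target (G).** Let $E=\{Z\ge(1-4\eta)TB^2\}$. For small $\eta$, (5) gives

$$Q(E)\le e^{-(1+\xi/2)T^2\mu^2/2}.$$

For any sufficiently large constant $T$, Chebyshev's inequality and (6) give $P(E)\ge p/2$ once $m$ is large. Group privacy and $\Phi^{-1}(e^{-u^2/2})\sim-u$ instead give

$$P(E)\le\Phi\Big(\Phi^{-1}\big(e^{-(1+\xi/2)T^2\mu^2/2}\big)+T\mu\Big)\longrightarrow0\qquad(T\to\infty).$$

This is a contradiction.

**Target (A).** Write $D=\log(1/\delta)$. Choose $\theta\in(0,1/4)$ such that $\chi:=\sqrt{(1+\xi)(1-2\theta)}>1$. Set

$$T=\lceil\theta D/\varepsilon\rceil,\qquad z=\sqrt{2(1-2\theta)D/(1+\eta)},\qquad E=\{Z\ge(1-3\eta)(TB^2+zB)\}.$$

We use Kolmogorov's lower exponential bound (Stout, 1974, Theorem 5.2.2). Consider a sum of independent centered variables with variance $s^2$, each bounded in absolute value by $b$. If $z$ is sufficiently large and $zb/s$ is sufficiently small in terms of $\eta$, the sum exceeds $zs$ with probability at least $e^{-(1+\eta)z^2/2}$.

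Here $z\to\infty$ and $z\max_j\beta_j/B=O(\max_j\beta_j/\mu^2)\to0$. Thus (6) gives

$$P(E)\ge(p-o(1))e^{-(1-2\theta)D}.$$

By (5),

$$Q(E)\le e^{-(1-3\eta)^2(z+TB)^2/2}\le e^{-(1-2\theta+\theta\chi-O(\eta))D}.$$

Group privacy says that $P(E)\le e^{T\varepsilon}(Q(E)+T\delta)$. Combining these bounds,

$$p-o(1)\le e^\varepsilon\Big(e^{-(\theta(\chi-1)-O(\eta))D}+Te^{-\theta D}\Big).$$

For small enough $\eta$, the right side tends to zero. This is again a contradiction. ∎

## E PROOF OF THEOREM 3

For a constant profile,

$$k\lambda^2/\alpha^2\le V\le k(\lambda^2+1)/\alpha^2.\tag{7}$$

The lower bound uses the chain $\{k\}$. For the upper bound, $\log^2r\le r-1$ for $r\ge1$, so all terms except the last total at most $k/\alpha^2$. The last is at most $k\lambda^2/\alpha^2$, because $t\log^2(m/t)$ increases for $t\le m/e^2$.

**Achievability.** Round $V$ up to a multiple of $\xi\mu^2/4$, and add $\xi\mu^2/4$. Use the result as the squared budget in Theorem 1. There are only finitely many such budgets, so its guarantees hold uniformly.

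Add independent $\mathcal N(0,(1-\xi/4)\sigma^2)$ noise to the selected values. This has squared GDP parameter $k/((1-\xi/4)\sigma^2)$. By (7), the total is eventually below $\mu^2$. The law of large numbers gives the required mean squared error.

**Converse.** Suppose success is at least $p>0$. Enlarge $\alpha$ and $\sigma$ until $W=(1+\xi)\mu^2$. Use Appendix D with the chain $\{k\}$, rate $\beta=(1-\eta)\lambda/\alpha$, and constant $T$. Both $\beta$ and $1/\sigma$ are $O(k^{-1/2})$.

Define

$$r(u)=\frac{\sin(\eta u/\sigma)}{\eta\sigma},\qquad A(u)=\beta+r(u),$$

with $r(\pm\infty)=0$, and set

$$\Lambda=\sum_t\Big[-Tv_{i_t}A(h_{i_t}-y_t)-\tfrac12T^2A(h_{i_t}-y_t)^2\Big].$$

Under $Q$, the signs are independent of $h$ and the output. Since $\cosh u\le e^{u^2/2}$, we have $\mathbb E_Qe^\Lambda\le1$.

Under $P$, put $u_t=h'_{i_t}-y_t$. With probability at least $p-o(1)$, both $\mathcal E$ and $\sum_tu_t^2\le k\sigma^2$ hold. Condition on such an $h'$ and output. Since $h_{i_t}-y_t=u_t-Tv_{i_t}$, Taylor's theorem gives

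$$\Lambda=\sum_t\Big[-Tv_{i_t}A(u_t)+T^2r'(u_t)-\tfrac12T^2A(u_t)^2\Big]+O_{T,\eta}(k^{-1/2}).$$

The displayed sum has conditional variance $O_\eta(T^2)$. Using $\mathbb E(-v_{i_t})=\tanh(T\beta)$, its conditional mean is

$$T^2\sum_t\Big[\tfrac12\beta^2+r'(u_t)-\tfrac12r(u_t)^2\Big]+o(1).$$

Now $r'(u)\ge\sigma^{-2}-\eta^2u^2/(2\sigma^4)$ and $r(u)^2\le u^2/\sigma^4$. For small $\eta$ and large $m$, the mean is therefore at least

$$\frac{T^2k}{2}\Big(\beta^2+\frac{1-\eta^2}{\sigma^2}\Big)-o(1)\ge(1+3\xi/4)\frac{T^2\mu^2}{2}.$$

Let $E=\{\Lambda\ge(1+\xi/2)T^2\mu^2/2\}$. Chebyshev's inequality gives $P(E)\ge p/2$ for large $T$, while Markov's inequality gives $Q(E)\le e^{-(1+\xi/2)T^2\mu^2/2}$. This contradicts group privacy as in Appendix D.3. ∎

## F PROOF OF COROLLARIES 1 AND 2

Corollary 1 follows from (7) and Theorems 1 and 2.

For Corollary 2, put $r_j=\log(m/k_j)$ and $S=\log(L/\lambda)$. A chain starting at or above $t_0$ has cost

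$$\frac{\mu^2}{C^2}\sum_{j=1}^J(1-r_{j+1}/r_j)^2.$$

For other chains, this expression is an upper bound up to a factor $1+o(1)$, since $\log t_0=o(L)$. The last term equals one. The numbers $s_j=\log(r_j/r_{j+1})$ for $j<J$ sum to at most $S$. Hence $V\le(1+o(1))\mu^2\Gamma(S)/C^2$.

The function $g(s)=(1-e^{-s})^2$ is 1-Lipschitz, vanishes at zero, and is convex on $[0,\log2]$. Merging small terms shows that the supremum defining $\Gamma$ needs only $O(S+1)$ terms. Starting the chain at $t_0$ removes $o(1)$ of the available length. Rounding ranks to integers changes each term by $O(1/\lambda)$. Therefore $V=(1+o(1))\mu^2\Gamma(S)/C^2$, and Theorems 1 and 2 give the threshold.

For the table, convexity gives $\Gamma(S)=1+g(S)$ when $S\le\log2$. This equals $1+\theta^2$ when $k=m^\theta$. The bound $g(s)\le c_*s$, together with equal terms at its maximizer, gives $\Gamma(S)=c_*S+O(1)$. The last row has $S=\tfrac1{10}\log\log m$. ∎
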